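# Sharp Optimality Gap Bounds from the Smoothed Duality Gap, and Their Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the smoothed duality gap certifies the accuracy of a primal-dual point of a convex problem under affine equality constraints. Walwil and Fercoq bounded the optimality gap from above, assuming a quadratic error bound of the smoothed gap. We refine their result into a two-sided bound with the optimal constant, and we prove the converse: the two-sided bound holds *if and only if* the quadratic error bound does. On every problem, the best constants $C$ and $\kappa$ of these two properties satisfy $(\kappa-1)/(1+\sqrt2)\le C\le 2\max(\kappa,1)$, and neither factor can be improved. The equivalence holds globally and locally, and has a Hölder version. We also show that, near a saddle point, the original one-sided bound holds under a strictly weaker, purely primal assumption. Finally, we reduce the dependence of the projected duality gap bound on the regularity constant.

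**Keywords:** Convex optimization · Stopping criteria · Smoothed duality gap · Metric sub-regularity · Łojasiewicz inequality

**Mathematics Subject Classification:** 65K05 · 90C25 · 90C46

## 1 Introduction

A solver reports that its residual is small. What have we learned about the objective value? The answer depends on the conditioning of the problem, so a stopping rule comes with a regularity assumption and a constant. If the assumption is stronger than necessary, the rule excludes problems that it could handle. If the constant is too large, it wastes iterations. In this paper, we ask which assumption and which constant are really needed.

We consider the problem

$$\min_{x\in\mathcal X} f(x)\quad\text{subject to}\quad Ax=b, \tag{$\mathcal P$}$$

where $f$ is proper, lower semi-continuous and convex, and $A:\mathcal X\to\mathcal Y$ is linear. We suppose that the saddle point problem

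$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+\langle Ax-b,y\rangle \tag{$\mathcal{SPP}$}$$

has a non-empty solution set $\mathcal Z^\star$, and we write $f^\star$ for the optimal value.

The *optimality gap* $f(x)-f^\star$ is unknown while an algorithm runs. Walwil and Fercoq [1] bounded it by three computable measures: the *Karush–Kuhn–Tucker (KKT) error*, the *projected duality gap* (PDG), and the *smoothed duality gap* (SDG) $\mathcal G_\beta$ of [2, 3]. Their central result [1, Theorem 3] assumes that $\mathcal G_\beta(z)\ge\frac\eta2\operatorname{dist}(z,\mathcal Z^\star)^2$ and gives

$$f(x)-f^\star\le\Big(1+2\sqrt{\beta_x/\eta}\Big)\mathcal G_\beta(z)+\|y\|\sqrt{2\beta_y\mathcal G_\beta(z)}. \tag{1}$$

We quote the constant obtained in their proof; see Section 7.1. Since then, Fercoq [4] has designed algorithms that minimize $\mathcal G_\beta$ and analyzed them under Hölder error bounds. Ding, Lu and Yang [5] proved the local equivalence of *metric sub-regularity*, quadratic growth of a localized smoothed gap, and uniform quadratic growth of the primal and dual augmented Lagrangians. Li and Li [6] related sub-regularity to error bounds for the primal and dual problems. All these conditions control a distance to the solutions. A stopping criterion only has to control a value, so one might expect it to need less.

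For the minimization of a convex function, controlling the value by the sub-gradient (a *Łojasiewicz inequality*) is equivalent to an error bound, as shown by Bolte, Nguyen, Peypouquet and Suter [7]. For analytic functions, Feehan [8] showed that the Łojasiewicz exponent $1/2$ forces the Morse–Bott property. Neither result covers a non-smooth Lagrangian. The proof in [7] follows a descent trajectory down to the optimal value. Here, reaching that value says little, because $\mathcal L(x^\star,y)=f^\star$ for *every* $y$ when $x^\star$ is optimal. We use a different argument, based on the Moreau–Yosida envelope of a saddle function [9]. To our knowledge, the resulting converse and its sharp constant are new.

### 1.1 Our contributions and paper organization

Our results concern the *Lagrangian error*

$$\ell(z):=\mathcal L(z)-f^\star=f(x)-f^\star+\langle Ax-b,y\rangle,$$

which differs from the optimality gap by a computable term.

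1. Sections 2 to 4 give the background, the optimality measures and the properties of the SDG that we need.
2. Section 5 states the main results.
   - Theorem 1 strengthens (1) to a bound $|\ell|\le C\mathcal G_\beta$ with the optimal constant.
   - Theorem 2, our principal result, shows that the quadratic error bound is necessary for such a bound. It determines the best $C$ on *every* problem, up to universal constants.
   - Theorem 3 proves a bound of the form (1) near a saddle point without any dual regularity, hence also on problems where no $\eta>0$ exists.
   - Theorem 4 improves the PDG bound of [1].
3. Section 6 proves Theorem 2 and its Hölder version.
4. Section 7 shows that the constants of Theorems 1 and 2 are sharp. Two technical proofs are left to the appendices.

### 1.2 Notations

The spaces $\mathcal X$ and $\mathcal Y$ are Euclidean, and $\mathcal Y=\{0\}$ gives an unconstrained problem. Vectors of $\mathcal Z=\mathcal X\times\mathcal Y$ are written $z=(x,y)$ or $c=(c_x,c_y)$. The set $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$ is closed and convex. The distances to these three sets are denoted by $d$, $d_{\mathcal X}$ and $d_{\mathcal Y}$, so that

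$$d(z)^2=d_{\mathcal X}(x)^2+d_{\mathcal Y}(y)^2. \tag{2}$$

The conjugate of $f$ is $f^*$. An inequality that involves an optimality measure is only required where this measure is finite. We set

$$\sigma:=1+\sqrt2,\qquad \varphi(\kappa):=\min_{0<s\le1}\Big(\frac1s+s\kappa^2\Big)=\begin{cases}1+\kappa^2&\text{if }0\le\kappa\le1,\\ 2\kappa&\text{if }\kappa\ge1.\end{cases}$$

## 2 Background

The KKT operator is $T(z):=(\partial f(x)+A^Ty)\times\{b-Ax\}$. It is maximal monotone and $T^{-1}(0)=\mathcal Z^\star$ [10]. The first lemma follows from the definitions.

**Lemma 1.** *For $z^\star\in\mathcal Z^\star$ and $z\in\mathcal Z$, we have $\mathcal L(x^\star,y)=f^\star\le\mathcal L(x,y^\star)$. If $v\in T(z)$, then for all $z'\in\mathcal Z$,*

$$\mathcal L(x',y)\ge\mathcal L(z)+\langle v_x,x'-x\rangle,\qquad \mathcal L(x,y')=\mathcal L(z)-\langle v_y,y'-y\rangle, \tag{3}$$

*and therefore*

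$$\mathcal L(x',y)-\mathcal L(x,y')\ge\langle v,z'-z\rangle. \tag{4}$$

**Proposition 1 (Resolvent, [11, Chapter 23]).** *For $s>0$, the map $J_s=(\mathrm{Id}+sT)^{-1}$ is defined on all of $\mathcal Z$ and is non-expansive, and $(c-J_sc)/s\in T(J_sc)$. Moreover:*

1. *$\|J_sc-z^\star\|^2+\|c-J_sc\|^2\le\|c-z^\star\|^2$ for all $z^\star\in\mathcal Z^\star$;*
2. *$\|J_{s'}c-J_sc\|\le(1-s/s')\,d(c)$ for $s'\ge s$;*
3. *$J_sc\to\mathrm{Proj}_{\mathcal Z^\star}(c)$ as $s\to\infty$.*

By item 1, $\|c-J_sc\|\le d(c)$, and $J_s$ maps each ball centered at a saddle point into itself. Item 2 comes from the identity $J_{s'}c=J_s\big(\frac s{s'}c+(1-\frac s{s'})J_{s'}c\big)$.

**Proposition 2 ([7, Theorem 5]).** *Let $\psi$ be proper, lower semi-continuous and convex, with $\min\psi=0$, and let $C>0$. Suppose that $\psi(x)\le C\|u\|^2$ for all $x$ in an open ball centered at a minimizer and all $u\in\partial\psi(x)$. Then $\operatorname{dist}(x,\arg\min\psi)^2\le4C\psi(x)$ on that ball.*

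## 3 Optimality measures

We use the measures of [1].

**Definition 1 ($\varepsilon$-solution).** A point $x$ is an $\varepsilon$-solution if $|f(x)-f^\star|\le\varepsilon$ and $\|Ax-b\|\le\varepsilon$.

An infeasible point may have $f(x)<f^\star$. Detecting an $\varepsilon$-solution therefore requires a two-sided bound.

**Definition 2 (KKT error).** $\mathcal K(z):=\min\{\|v\|^2: v\in T(z)\}$, with $\min\emptyset=+\infty$.

**Definition 3 (Projected duality gap).** When $a=\mathrm{Proj}_{\operatorname{dom}f^*}(-A^Ty)$ exists, we set

$$\mathcal D(z):=|f(x)+f^*(a)+\langle b,y\rangle|^2+\|a+A^Ty\|^2+\|Ax-b\|^2.$$

## 4 Smoothed Duality Gap

**Definition 4 ([3]).** For $\beta=(\beta_x,\beta_y)\in(0,\infty)^2$, the self-centered smoothed gap is

$$\mathcal G_\beta(z):=\sup_{z'\in\operatorname{dom}f\times\mathcal Y}\ \mathcal L(x,y')-\mathcal L(x',y)-\frac{\beta_x}2\|x'-x\|^2-\frac{\beta_y}2\|y'-y\|^2.$$

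Maximizing over $y'$ gives, for $x\in\operatorname{dom}f$,

$$\mathcal G_\beta(z)=\Pi_\beta(z)+\frac{\|Ax-b\|^2}{2\beta_y},\qquad \Pi_\beta(z):=\sup_{x'}\ \mathcal L(z)-\mathcal L(x',y)-\frac{\beta_x}2\|x'-x\|^2\ge0. \tag{5}$$

*Remark 1.* We write $\mathcal G$ and $\Pi$ when $\beta=(1,1)$. This case is general. Indeed, take $\sqrt{\beta_x}\,x$ and $\sqrt{\beta_y}\,y$ as variables, with data $A/\sqrt{\beta_x\beta_y}$ and $b/\sqrt{\beta_y}$. The values of $f$ and $\mathcal L$ are preserved, and $\mathcal G_\beta$ becomes $\mathcal G$. Every statement on $\mathcal G$ thus holds for $\mathcal G_\beta$ in the rescaled norms.

**Lemma 2.** *For all $z$ and all $s\in(0,1]$,*

$$-\|Ax-b\|\,d_{\mathcal Y}(y)\le\ell(z)\le\frac{\Pi_\beta(z)}s+\frac{s\beta_x}2d_{\mathcal X}(x)^2. \tag{6}$$

*In particular,*

$$\ell(z)\le\Pi(z)+\sqrt{2\Pi(z)}\,d_{\mathcal X}(x). \tag{7}$$

*Proof.* Let $z^\star=\mathrm{Proj}_{\mathcal Z^\star}(z)$. The lower bound follows from $f^\star\le\mathcal L(x,y^\star)=\mathcal L(z)+\langle Ax-b,y^\star-y\rangle$.

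For the upper bound, take $x'=x+s(x^\star-x)$ in (5), as in the analysis of proximal gradient methods [12]. Convexity gives $\mathcal L(z)-\mathcal L(x',y)\ge s\,\ell(z)$, which proves (6).

For (7), take $s=1$ if $d_{\mathcal X}(x)\le\sqrt{2\Pi(z)}$. Otherwise, let $s$ tend to $\sqrt{2\Pi(z)}/d_{\mathcal X}(x)$. ∎

**Lemma 3.** *Let $\hat z=J_1z$. Then*

$$\mathcal K(\hat z)\le\|z-\hat z\|^2\le2\mathcal G(z)\le\mathcal K(z),\qquad|\ell(z)-\ell(\hat z)|\le2\mathcal G(z).$$

*For general $\beta$, we have $2\min(\beta_x,\beta_y)\,\mathcal G_\beta\le\mathcal K$.*

*Proof.* For $v\in T(z)$, inserting (4) in Definition 4 gives $\mathcal G_\beta(z)\le\frac{\|v_x\|^2}{2\beta_x}+\frac{\|v_y\|^2}{2\beta_y}$. This proves both upper bounds on the smoothed gap.

Since $z-\hat z\in T(\hat z)$, we have $\mathcal K(\hat z)\le\|z-\hat z\|^2$. Moreover, (3) at $\hat z$ gives

$$\mathcal L(x,\hat y)\ge\mathcal L(\hat z)+\|x-\hat x\|^2,\qquad\mathcal L(\hat x,y)=\mathcal L(\hat z)-\|y-\hat y\|^2.$$

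Taking $z'=\hat z$ in Definition 4 yields $\mathcal G(z)\ge\frac12\|z-\hat z\|^2$. Taking $z'=(\hat x,y)$ and $z'=(x,\hat y)$ yields $\mathcal G(z)\ge\pm(\mathcal L(z)-\mathcal L(\hat z))-\frac12\|z-\hat z\|^2$. Together, these prove the bound on $|\ell(z)-\ell(\hat z)|$. ∎

## 5 Optimality Gap Bounds

### 5.1 Regularity assumptions

Each assumption below may hold globally or on a region. The first is that of [1, Theorem 3]. The second is the Euclidean form of the assumption in [1, Theorem 2].

**Assumption 1 (Quadratic error bound of the smoothed gap).** For some $\eta>0$, $\mathcal G_\beta(z)\ge\frac\eta2d(z)^2$.

**Assumption 2 (Metric sub-regularity).** For some $\kappa>0$, $d(z)\le\kappa\sqrt{\mathcal K(z)}$.

**Assumption 3 (Primal growth at $\bar y\in\mathcal Y^\star$).** For some $\lambda\ge1$,

$$\mathcal L(x,\bar y)-f^\star+\frac\lambda2\|Ax-b\|^2\ge\frac1{2\lambda}d_{\mathcal X}(x)^2. \tag{8}$$

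Assumption 3 is the primal half of the growth condition in [5], at a single multiplier. By Lemma 3, Assumption 1 implies Assumption 2 with $\kappa=(\eta\min(\beta_x,\beta_y))^{-1/2}$. The next proposition is a version of an implication in [5], with an explicit constant.

**Proposition 3.** *Suppose that Assumption 2 holds on a ball centered at $\bar z\in\mathcal Z^\star$. Then (8) holds with $\lambda=\max(1,5\kappa/2)$ whenever $(x,\bar y)$ lies in this ball.*

*Proof.* Let $c=(x,\bar y)$, $\hat z=J_\kappa c$ and $v=(c-\hat z)/\kappa\in T(\hat z)$. The point $\hat z$ lies in the ball, so $d_{\mathcal X}(x)\le\|c-\hat z\|+d(\hat z)\le2\kappa\|v\|$. By Lemma 1,

$$\kappa\|v\|^2\le\mathcal L(x,\hat y)-\mathcal L(\hat x,\bar y)\le\mathcal L(x,\bar y)-f^\star+\kappa\|Ax-b\|\|v\|.$$

The last term is at most $\frac{5\kappa}4\|Ax-b\|^2+\frac\kappa5\|v\|^2$. We conclude with $\frac{4\kappa}5\|v\|^2\ge\frac1{5\kappa}d_{\mathcal X}(x)^2$. ∎

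To compare bounds on the distance with bounds on the value, we name their best constants.

**Definition 5.** The numbers $\kappa_{\mathcal G},C_{\mathcal G},\kappa_{\mathcal K},C_{\mathcal K}\in[0,+\infty]$ are the infima of the non-negative constants for which, respectively,

$$d\le\kappa\sqrt{2\mathcal G},\qquad|\ell|\le C\,\mathcal G,\qquad d\le\kappa\sqrt{\mathcal K},\qquad|\ell|\le\tfrac C2\,\mathcal K.$$

For the *global* constants, the inequality must hold on $\mathcal Z$. For the *local* constants at $\bar z\in\mathcal Z^\star$, it must hold on some ball centered at $\bar z$.

Thus $\kappa_{\mathcal G}=\eta^{-1/2}$ for the best $\eta$ when $\beta=(1,1)$.

### 5.2 Final bounds

**Theorem 1.** *At every $z$ where Assumption 1 holds,*

$$-2\sqrt{\beta_y/\eta}\ \mathcal G_\beta(z)\ \le\ f(x)-f^\star+\langle Ax-b,y\rangle\ \le\ \varphi\Big(\sqrt{\beta_x/\eta}\Big)\mathcal G_\beta(z). \tag{9}$$

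*The constant on the right is optimal for every $\beta_x$ and $\eta$.*

*Proof.* Insert in (6) the estimates $d(z)^2\le2\mathcal G_\beta(z)/\eta$, $\Pi_\beta\le\mathcal G_\beta$ and $\|Ax-b\|^2\le2\beta_y\mathcal G_\beta(z)$. Then minimize over $s$. Optimality is shown in Section 7.1. ∎

*Remark 2.* Since $\varphi(\kappa)<1+2\kappa$ for $\kappa>0$ and $|\langle Ax-b,y\rangle|\le\|y\|\sqrt{2\beta_y\mathcal G_\beta(z)}$, Theorem 1 implies (1). It also gives a complete stopping rule: $x$ is an $\varepsilon$-solution as soon as $\|Ax-b\|\le\varepsilon$ and

$$|\langle Ax-b,y\rangle|+\varphi\Big(\sqrt{\max(\beta_x,\beta_y)/\eta}\Big)\mathcal G_\beta(z)\le\varepsilon.$$

Worst-case optimality leaves open whether some problems admit a far better constant, or need no error bound at all. Our principal result rules out both possibilities.

**Theorem 2.** *For every problem $(\mathcal P)$, the global constants, and the local constants at any saddle point, satisfy*

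$$\frac{\kappa_{\mathcal G}-1}{1+\sqrt2}\le C_{\mathcal G}\le\varphi(\kappa_{\mathcal G})\le 2\max(\kappa_{\mathcal G},1),\qquad\frac{\kappa_{\mathcal K}}{1+\sqrt2}\le C_{\mathcal K}\le2\kappa_{\mathcal K}. \tag{10}$$

*In particular, a bound $|\ell|\le C\mathcal G_\beta$ holds globally (resp. near $\bar z$) if and only if Assumption 1 holds globally (resp. near $\bar z$). The factors $1+\sqrt2$ and $2$ cannot be decreased, even at the price of additive constants.*

The inequalities are proved in Section 6 and their sharpness in Section 7. They require no smoothness, $\mathcal Z^\star$ may be unbounded, and the factors depend neither on $A$ nor on the dimension.

*Remark 3.* The bound $|\ell|\le C\mathcal G$ is the intrinsic two-sided form of (1). Adding $\langle Ax-b,y_0\rangle$ to the objective leaves $(\mathcal P)$ unchanged and only translates the multiplier. The global bound

$$|f(x)-f^\star|\le C\mathcal G(z)+\|y\|\sqrt{2\mathcal G(z)}$$

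holds for all these equivalent objectives if and only if $|\ell|\le C\mathcal G$. One direction follows by taking $y=0$, and the other from the Cauchy–Schwarz inequality.

If only an upper bound is wanted, the assumption can be weakened.

**Theorem 3.** *Let $\bar z\in\mathcal Z^\star$.*

*(i) Suppose that (8) holds at $x$, and let $C=1+2\sigma\lambda$. Then, for all $y$ and all $m\ge\|y-\bar y\|$,*

$$\ell(z)\le C\,\mathcal G(z)+m\Big(\sqrt{2\mathcal G(z)}-\|Ax-b\|\Big). \tag{11}$$

*In particular, if $\|y-\bar y\|\le\|y\|$, which is true for all $y$ near $\bar y$, then*

$$f(x)-f^\star\le C\,\mathcal G(z)+\|y\|\sqrt{2\mathcal G(z)}. \tag{12}$$

*(ii) Conversely, suppose that (11) holds near $\bar z$ with $m=\|y-\bar y\|$ and some $C>0$. Then (8) holds near $\bar x$ with $\lambda=\max(1,2C)$.*

*Proof.* Write $r=Ax-b$ and $\rho=\sqrt{2\mathcal G(z)}$, so that $\rho^2=2\Pi(z)+\|r\|^2$.

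(i) Let $W=\sqrt{m^2+d_{\mathcal X}(x)^2}$. By (7) and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$M:=\ell(z)+m\|r\|\le\Pi(z)+\rho W.$$

We also have $\mathcal L(x,\bar y)-f^\star=\ell(z)+\langle r,\bar y-y\rangle\le M$. Since $\lambda\ge1$, (8) gives

$$\frac{W^2-m^2}{2\lambda}\le\Pi(z)+\rho W+\frac\lambda2\|r\|^2\le\rho W+\frac\lambda2\rho^2.$$

This reads $(W-\lambda\rho)^2\le m^2+2\lambda^2\rho^2$, so $W\le m+\sigma\lambda\rho$. Hence $M\le(1+2\sigma\lambda)\mathcal G(z)+m\rho$, which is (11). For $m=\|y\|$ we have $f(x)-f^\star\le M$, which gives (12).

(ii) The convex function $\psi(x)=\mathcal L(x,\bar y)-f^\star+\frac C2\|Ax-b\|^2$ is non-negative and vanishes exactly on $\mathcal X^\star$. Let $u\in\partial\psi(x)$ and $y=\bar y+Cr$. Then $(u,-r)\in T(z)$, so $\rho^2\le\|u\|^2+\|r\|^2$ by Lemma 3. If $x$ is near $\bar x$, then $z$ is near $\bar z$. Using (11) and $\|r\|(\rho-\|r\|)\le\frac12(\rho^2-\|r\|^2)$, we get

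$$\psi(x)+\frac C2\|r\|^2=\ell(z)\le\frac C2\rho^2+C\|r\|(\rho-\|r\|)\le C\|u\|^2+\frac C2\|r\|^2.$$

Proposition 2 now gives $\psi(x)\ge d_{\mathcal X}(x)^2/(4C)$ near $\bar x$, and (8) follows. ∎

*Counter-example 1.* Assumption 3 is strictly weaker than Assumption 1. Minimize $f(x)=\frac34|x|^{4/3}$ on $\mathbb R$ subject to $x=0$. Then $\mathcal Z^\star=\{0\}$ and (8) holds everywhere with $\lambda=1$, so (12) holds on all of $\mathcal Z$.

At $z=(-y^3,y)$, however, we have $\mathcal G(z)=y^6/2$, $d(z)\ge|y|$ and $\ell(z)=-y^4/4$. So no $\eta>0$ exists near $0$, and the two-sided bound fails, as Theorem 2 predicts. Here (6) with $s=1$ gives $\ell\le\mathcal G$. The absolute value in the definition of $C_{\mathcal G}$ is therefore essential to Theorem 2.

We now turn to the PDG. In [1, Theorem 4], the coefficient of $\mathcal D^{3/4}$ has order $\eta^{-1/2}$, and the authors ask whether another regularity assumption would give a better bound. Passing through Assumption 2 lowers this order to $\eta^{-1/4}$ for fixed $\beta$.

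**Theorem 4.** *Let $\omega=1+\|x\|+\|y\|$. Suppose that Assumption 2 holds on the closed ball with center $z$ and radius $\sqrt{\kappa\omega}\,\mathcal D(z)^{1/4}$. Then*

$$f(x)-f^\star\le(1+\|x\|)\sqrt{\mathcal D(z)}+2\sqrt{\kappa\omega}\,\mathcal D(z)^{3/4}+\kappa\mathcal D(z),$$

$$|f(x)-f^\star|\le2\omega\sqrt{\mathcal D(z)}+2\kappa\mathcal D(z).$$

*Proof.* We use an argument of Brøndsted–Rockafellar type [13]. Let $v=(a+A^Ty,\,b-Ax)$ and $\Delta=f(x)+f^*(a)+\langle b,y\rangle$, so that $\mathcal D=\Delta^2+\|v\|^2$. Set

$$\xi:=f(x)+f^*(a)-\langle a,x\rangle=\Delta-\langle v,z\rangle\le\omega\sqrt{\mathcal D}.$$

By the Fenchel–Young inequality, (4) holds for this $v$ once $\xi$ is subtracted from its right-hand side.

Let $\hat z=J_\kappa(z+\kappa v)$ and $\hat v=v+(z-\hat z)/\kappa\in T(\hat z)$. Add the relaxed inequality with $z'=\hat z$ to (4) written at $\hat z$ with $z'=z$. This gives $\langle\hat v-v,z-\hat z\rangle\le\xi$, that is, $\|z-\hat z\|^2\le\kappa\xi$. So $\hat z$ lies in the ball, and

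$$d(z)\le\|z-\hat z\|+\kappa\|\hat v\|\le2\sqrt{\kappa\omega}\,\mathcal D^{1/4}+\kappa\sqrt{\mathcal D}.$$

Let $z^\star=\mathrm{Proj}_{\mathcal Z^\star}(z)$. We have $f^\star\le\mathcal L(x,y^\star)$ and $f^\star\ge\langle a,x^\star\rangle-f^*(a)$. Therefore

$$-(\|y\|+d(z))\sqrt{\mathcal D}\le f(x)-f^\star\le\Delta-\langle v_x,x^\star\rangle\le(1+\|x\|+d(z))\sqrt{\mathcal D}.$$

Both claims follow, the second one because $2\sqrt{\kappa\omega}\,\mathcal D^{3/4}\le\omega\sqrt{\mathcal D}+\kappa\mathcal D$. ∎

## 6 Comparability Bounds

In this section we prove (10). We first reduce the SDG to the KKT error, and then recover distances from values.

### 6.1 SDG – KKT bounds

**Lemma 4.** *The global and the local constants satisfy $\kappa_{\mathcal K}\le\kappa_{\mathcal G}\le\kappa_{\mathcal K}+1$ and $C_{\mathcal K}\le C_{\mathcal G}\le C_{\mathcal K}+2$.*

*Proof.* The left inequalities follow from $2\mathcal G\le\mathcal K$. With $\hat z=J_1z$, Lemma 3 gives

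$$d(z)\le d(\hat z)+\sqrt{2\mathcal G(z)},\qquad|\ell(z)|\le|\ell(\hat z)|+2\mathcal G(z),\qquad\mathcal K(\hat z)\le2\mathcal G(z). \tag{13}$$

Since $\|\hat z-\bar z\|\le\|z-\bar z\|$ for $\bar z\in\mathcal Z^\star$, the right inequalities follow in both cases. ∎

### 6.2 Value – distance bounds

For $c\in\mathcal Z$ and $s>0$, let

$$H_s(z';c):=s\,\ell(z')+\tfrac12\|x'-c_x\|^2-\tfrac12\|y'-c_y\|^2.$$

By (3), $J_sc$ is a saddle point of $H_s(\cdot\,;c)$. We set

$$V_s(c):=H_s(J_sc;c),\qquad V_\infty(c):=\tfrac12d_{\mathcal X}(c_x)^2-\tfrac12d_{\mathcal Y}(c_y)^2.$$

Up to the factor $s$, the function $V_s$ is the Moreau–Yosida envelope of $\ell$ [9]. A bound on the Lagrangian error controls how fast it approaches $V_\infty$.

**Lemma 5.** *Let $t,\theta>0$. If $|\ell(J_sc)|\le Bs^{-1-\theta}$ for all $s\ge t$, then $|V_t(c)-V_\infty(c)|\le Bt^{-\theta}/\theta$.*

*Proof.* See Appendix A.

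The key step compares $V_t$ with $V_\infty$ at two centers. One is moved only in the primal variable, and the other only in the dual variable. Taking the difference turns the indefinite function $V_\infty$ into an increment of $d^2/2$.

**Proposition 4.** *Let $\theta\in(0,1]$, $C\ge0$ and $\tau>0$. Let $z\notin\mathcal Z^\star$ with $\mathcal K(z)<\infty$, and let $z^\star=\mathrm{Proj}_{\mathcal Z^\star}(z)$. Suppose that $|\ell(z')|\le\frac C2\mathcal K(z')^{(1+\theta)/2}$ whenever*

$$\|z'-z^\star\|\le\sigma(1+1/\tau)\,d(z)\quad\text{and}\quad\mathcal K(z')\le\sigma^2(1+\tau)^2\mathcal K(z).$$

*Then*

$$d(z)\le\frac{\sigma C}\theta(1+\tau)^\theta\,\mathcal K(z)^{\theta/2}.$$

*Proof.* Let $v\ne0$ be the element of least norm in $T(z)$. Put

$$\delta=d(z),\qquad t=\frac\delta{\tau\|v\|},\qquad\alpha=(1+\tau)\|v\|,$$

so that $t\alpha=\delta+t\|v\|=(1+1/\tau)\delta$. Define

$$c=z+tv,\qquad e=\sqrt2\,t\alpha\,\frac{z-z^\star}\delta,\qquad c^1=c+(e_x,0),\qquad c^2=c+(0,e_y).$$

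Then $J_tc=z$ and $\|c-z^\star\|\le t\alpha$. Hence $c^1$, $c^2$ and $c+e$ all lie within distance $\sigma t\alpha$ of $z^\star$.

*Step 1: the difference for $V_t$.* Recall that $z$ is a saddle point of $H_t(\cdot\,;c)$. Keeping $x$ fixed in the first line and $y$ fixed in the second, we get

$$V_t(c^1)\le\sup_{y'}H_t(x,y';c^1)=V_t(c)+\langle c_x-x,e_x\rangle+\tfrac12\|e_x\|^2,$$

$$V_t(c^2)\ge\inf_{x'}H_t(x',y;c^2)=V_t(c)-\langle c_y-y,e_y\rangle-\tfrac12\|e_y\|^2.$$

Subtracting,

$$V_t(c^1)-V_t(c^2)\le\langle c-z,e\rangle+\tfrac12\|e\|^2. \tag{14}$$

*Step 2: the difference for $V_\infty$.* Let $w=\mathrm{Proj}_{\mathcal Z^\star}(c+e)$. By (2) and $d(c)\le\|c-w\|$,

$$V_\infty(c^1)-V_\infty(c^2)=\tfrac12d(c+e)^2-\tfrac12d(c)^2\ge\langle c-w,e\rangle+\tfrac12\|e\|^2. \tag{15}$$

The projection inequality $\langle z^\star-w,z-z^\star\rangle\ge0$ gives $\langle z-w,e\rangle\ge\sqrt2\,t\alpha\delta$. Subtracting (14) from (15), we obtain

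$$\sqrt2\,t\alpha\delta\le\sum_{i=1}^2|V_\infty(c^i)-V_t(c^i)|. \tag{16}$$

*Step 3: the two errors.* For $s\ge t$, Proposition 1 gives

$$\|J_sc^i-z^\star\|\le\sigma t\alpha,\qquad\sqrt{\mathcal K(J_sc^i)}\le d(c^i)/s\le\sigma\alpha.$$

The hypothesis therefore applies at $J_sc^i$. Lemma 5 with $B=\frac C2d(c^i)^{1+\theta}$ yields

$$|V_\infty(c^i)-V_t(c^i)|\le\frac C{2\theta t^\theta}\,d(c^i)^{1+\theta}. \tag{17}$$

By (2) again,

$$d(c^1)^2+d(c^2)^2=d(c)^2+d(c+e)^2\le(1+\sigma^2)(t\alpha)^2=2\sqrt2\,\sigma(t\alpha)^2.$$

The power $(1+\theta)/2$ is concave, so

$$d(c^1)^{1+\theta}+d(c^2)^{1+\theta}\le2(\sqrt2\sigma)^{(1+\theta)/2}(t\alpha)^{1+\theta}\le2\sqrt2\,\sigma(t\alpha)^{1+\theta}.$$

With (16) and (17), this gives $\delta\le\sigma C\alpha^\theta/\theta$. ∎

*Proof of the inequalities in Theorem 2.* We may assume that the constant on the larger side of each inequality is finite. Theorem 1 gives $C_{\mathcal G}\le\varphi(\kappa_{\mathcal G})$. Taking $z'=\mathrm{Proj}_{\mathcal Z^\star}(z)$ in (3) gives $|\ell(z)|\le\sqrt{\mathcal K(z)}\,d(z)$, hence $C_{\mathcal K}\le2\kappa_{\mathcal K}$.

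Now fix $C>C_{\mathcal K}$ and $\tau>0$, and apply Proposition 4 with $\theta=1$. In the global case, its hypothesis holds for every $z$. In the local case, the points $z'$ that it involves satisfy

$$\|z'-\bar z\|\le\big(1+\sigma(1+1/\tau)\big)\|z-\bar z\|,$$

so the hypothesis holds for all $z$ near $\bar z$. In both cases, $\kappa_{\mathcal K}\le\sigma C(1+\tau)$. Letting $\tau\downarrow0$ and $C\downarrow C_{\mathcal K}$ gives $\kappa_{\mathcal K}\le\sigma C_{\mathcal K}$. Finally, Lemma 4 gives $\kappa_{\mathcal G}\le1+\sigma C_{\mathcal K}\le1+\sigma C_{\mathcal G}$. ∎

The same argument covers Hölder error bounds, such as those used in [4].

**Corollary 1.** *Let $\theta\in(0,1]$ and $\bar z\in\mathcal Z^\star$. The following estimates are equivalent. Each is understood as $z\to\bar z$ and the measure on its right-hand side tends to $0$.*

$$\text{(a) } d=O\big(\mathcal G^{\theta/2}\big),\quad\text{(b) } |\ell|=O\big(\mathcal G^{(1+\theta)/2}\big),\quad\text{(c) } |\ell|=O\big(\mathcal K^{(1+\theta)/2}\big),\quad\text{(d) } d=O\big(\mathcal K^{\theta/2}\big).$$

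*Proof.* Lemma 2 gives $|\ell|\le\mathcal G+\sqrt{2\mathcal G}\,d$, so (a) implies (b). The inequality $2\mathcal G\le\mathcal K$ shows that (b) implies (c). Proposition 4 with $\tau=1$ shows that (c) implies (d). Finally, (d) implies (a) by (13). ∎

*Remark 4.* Proposition 4 uses only Proposition 1, the product structure of $\mathcal Z^\star$, and (3) with its equality relaxed to "$\le$". It thus holds for every finite convex-concave function that has a saddle point.

## 7 Tightness of the bounds

The following explicit problems complete the proofs of Theorems 1 and 2.

### 7.1 The factor 2

Take $\mathcal Y=\{0\}$, $\beta=(1,1)$ and $\alpha>0$. Let $f(x)=\alpha|x|$ on $[-1,1]$ and $f=+\infty$ elsewhere. On $[-1,1]$,

$$\mathcal G(x)=\begin{cases}\alpha|x|-x^2/2&\text{if }|x|\le\alpha,\\ \alpha^2/2&\text{otherwise.}\end{cases}$$

The ratio $\mathcal G(x)/x^2$ decreases with $|x|$, so the best global constant is $\eta=2\mathcal G(1)$.

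- If $\alpha\le1$, then $\eta=\alpha^2$ and $\ell(1)/\mathcal G(1)=2/\alpha=\varphi(\eta^{-1/2})$.
- If $\alpha\ge1$, then $\eta=2\alpha-1$ and $\ell(1)/\mathcal G(1)=1+1/\eta=\varphi(\eta^{-1/2})$.

Every $\eta>0$ occurs. By Remark 1, the upper bound in (9) is attained for all $\beta_x$ and $\eta$. The arXiv version of [1, Theorem 3] prints the constant $1+\sqrt{2\beta_x/\eta}$, whereas its proof gives (1). The case $\alpha=1/2$ shows that the printed constant is too small.

For the local constants, fix $q\in(0,1)$. Let $f$ be the even convex function with $f(0)=0$ and slope $\alpha q^j$ on $(q^{j+1},q^j)$ for each $j\in\mathbb Z$. Then $\mathcal K=\alpha^2q^{2j}$ on $(q^{j+1},q^j]$ and $f(q^j)\ge\alpha(1-q)q^{2j}$. Both globally and at $0$, we get

$$\kappa_{\mathcal G}-1\le\kappa_{\mathcal K}=1/\alpha,\qquad C_{\mathcal G}\ge C_{\mathcal K}\ge2(1-q)/\alpha.$$

Letting $q$ and $\alpha$ tend to $0$ shows that the factor $2$ in (10) is sharp.

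### 7.2 The factor $1+\sqrt2$

Without constraints, Proposition 2 gives $\kappa_{\mathcal K}\le C_{\mathcal K}$. We show that a single constraint raises the optimal factor from $1$ to $1+\sqrt2$.

Define $k:\mathbb R^2\to\mathbb R$ according to the polar angle of $(p,q)$ modulo $\pi$. Note that $\tan(\pi/8)=1/\sigma$.

| Angle | $k(p,q)$ | $\nabla k(p,q)$ |
|---|---|---|
| $[-\pi/4,\ \pi/8]$ | $p(p+q)/\sigma$ | $(2p+q,\ p)/\sigma$ |
| $[\pi/8,\ \pi/4]$ | $\sigma q(p-q)$ | $\sigma(q,\ p-2q)$ |
| $[\pi/4,\ 3\pi/8]$ | $\sigma p(p-q)$ | $\sigma(2p-q,\ -p)$ |
| $[3\pi/8,\ 3\pi/4]$ | $-q(p+q)/\sigma$ | $-(q,\ p+2q)/\sigma$ |

**Lemma 6.** *The function $k$ is $C^1$, convex in $p$ and concave in $q$. Its gradient vanishes only at $0$, and $|k|\le\frac12\|\nabla k\|^2$.*

*Proof.* See Appendix B.

**Proposition 5.** *For $N\ge1$, consider the minimization over $\mathbb R^2$ of*

$$f(x_1,x_2)=\sup_{q\in\mathbb R}\ \big\{k(x_1,q)/N-x_2q\big\}\quad\text{subject to}\quad x_2=0.$$

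*Then $\mathcal Z^\star=\{0\}$. The global and the local constants satisfy $\kappa_{\mathcal G}\ge\kappa_{\mathcal K}\ge\sigma N$, $C_{\mathcal K}\le N+1$ and $C_{\mathcal G}\le N+3$.*

*Proof.* The function $f$ is a supremum of continuous convex functions, and $f(0)=0$. So it is proper, lower semi-continuous and convex. Biconjugation in the second variable gives

$$\inf_{x_2}\{f(x_1,x_2)+qx_2\}=k(x_1,q)/N.$$

Now $(u,-q)\in\partial f(x)$ means that $x$ minimizes $f(x')+qx_2'-ux_1'$ over $x'$. This holds if and only if $x_1$ minimizes $p\mapsto k(p,q)/N-up$ and $f(x)+qx_2=k(x_1,q)/N$. The last equality says that $q$ attains the supremum defining $f(x)$. Hence

$$(u,-q)\in\partial f(x)\iff(u,x_2)=\nabla k(x_1,q)/N.$$

The elements of $T(z)$ are therefore the vectors $v=(u,\nu,-x_2)$ such that $(u,x_2)=\nabla k(x_1,y-\nu)/N$. By Lemma 6, $\mathcal Z^\star=\{0\}$, and so $f^\star=0$. Moreover, for every such $v$,

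$$|\ell(z)|=\big|k(x_1,y-\nu)/N+x_2\nu\big|\le\frac N2(u^2+x_2^2)+\frac12(x_2^2+\nu^2)\le\frac{N+1}2\|v\|^2.$$

Thus $C_{\mathcal K}\le N+1$.

Next, $\nabla k(1,-1)=(1,1)/\sigma$. For every $t>0$, the point $z=t\,(1,\frac1{\sigma N},-1)$ then satisfies $\frac t{\sigma N}(1,0,-1)\in T(z)$. Since $d(z)\ge\sqrt2\,t$, we get $\kappa_{\mathcal K}\ge\sigma N$. Lemma 4 gives the remaining claims. ∎

Letting $N\to\infty$ shows that the factor $1+\sqrt2$ in (10) is sharp.

## 8 Conclusion and Perspectives

We have identified what the smoothed duality gap needs in order to bound the optimality gap.

- The two-sided bound $|\ell|\le C\mathcal G_\beta$ is equivalent to the quadratic error bound, with sharp factors $2$ and $1+\sqrt2$.
- Near a saddle point, a one-sided bound of the form (1) needs only primal growth, and its refinement (11) is equivalent to that condition.
- The PDG admits a bound in which the regularity constant multiplies only $\mathcal D$.

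All these rules still require an estimate of a regularity constant. Some questions remain open.

- What is the optimal constant in Proposition 4 when $\theta<1$?
- Can the additive term in $\kappa_{\mathcal G}\le1+(1+\sqrt2)C_{\mathcal G}$ be removed?
- Theorem 2 expresses conditioning through values alone. Can this be used to estimate $\eta$ along the iterates of an algorithm?

## Appendix A. Proof of Lemma 5

Write $z_s=J_sc$ and omit $c$ from $H_s$ and $V_s$. Let $t\le s<s'$. The saddle inequalities give $V_{s'}\le H_{s'}(x_s,y_{s'})$ and $V_s\ge H_s(x_s,y_{s'})$. They give the opposite inequalities at $(x_{s'},y_s)$. Hence

$$(s'-s)\,\ell(x_{s'},y_s)\le V_{s'}-V_s\le(s'-s)\,\ell(x_s,y_{s'}).$$

Apply (3) at $z_s$ with $v=(c-z_s)/s$. Proposition 1 gives $\|v\|\le d(c)/t$ and $\|z_{s'}-z_s\|\le(s'-s)d(c)/t$. Therefore

$$|V_{s'}-V_s|\le(s'-s)Bs^{-1-\theta}+(s'-s)^2d(c)^2/t^2.$$

Summing over partitions of $[t,S]$ whose mesh tends to $0$, we obtain

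$$|V_S-V_t|\le\int_t^SBs^{-1-\theta}\,ds\le Bt^{-\theta}/\theta.$$

As $S\to\infty$, we have $|S\,\ell(z_S)|\le BS^{-\theta}\to0$ and $z_S\to\mathrm{Proj}_{\mathcal Z^\star}(c)$. So $V_S\to V_\infty(c)$, which concludes the proof. ∎

## Appendix B. Proof of Lemma 6

We use $\sigma^2=2\sigma+1$ throughout. The lines that separate the sectors are spanned by

$$(\sigma,1),\qquad(1,1),\qquad(1,\sigma),\qquad(1,-1).$$

At each of these vectors, the two adjacent formulas give the same gradient, respectively

$$(\sigma,1),\qquad(\sigma,-\sigma),\qquad(-1,-\sigma),\qquad(1/\sigma,1/\sigma).$$

By homogeneity and Euler's identity, gradients and values agree along these lines. So $k$ is $C^1$.

Each piece satisfies $\partial_{pp}k\ge0$ and $\partial_{qq}k\le0$. Being $C^1$ and piecewise quadratic, $k$ is convex on horizontal lines and concave on vertical lines. The four linear maps that give $\nabla k$ are invertible, so $\nabla k$ vanishes only at $0$.

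Since $k(q,p)=-k(p,q)$, it suffices to prove the inequality on the first two sectors, where $k\ge0$. Write $(u,w)=\nabla k$.

- On the first sector, $k=\sigma w(u-w)$, so $u^2+w^2-2k=(u-\sigma w)^2\ge0$.
- On the second sector, $k=u(u+w)/\sigma$, so $u^2+w^2-2k=(u/\sigma-w)^2\ge0$. ∎
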